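# Random Walks in Directed Graph Streams: Three Passes Are No Better than Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of sampling an $L$-step random walk in an $n$-vertex directed graph whose edges arrive as a stream. Chen, Kol, Paramonov, Saxena, Song and Yu showed that $\tilde O(n\sqrt L)$ bits suffice with two passes, and that $\tilde\Omega(nL^{1/p})$ bits are needed with $p$ passes. They asked whether three passes can achieve $\tilde O(nL^{1/3})$, or at least $O(nL^{1/2-\varepsilon})$. We show that they cannot. For every fixed $p\ge3$ and for $L$ between order $\log n$ and $n$, we prove a lower bound of $\tilde\Omega(nL^{1/(p-1)})$ bits, which is tight for $p=3$. We also show that two passes require $\tilde\Omega(n\sqrt L)$ bits even when only the last vertex is requested, which answers another of their questions. The hard inputs use two devices with analogues in restless bandits under an exogenous global process: a global state that is disclosed too late to guide sampling, and a block that waits for a prescribed state.

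## I. Introduction

Random walk simulation is a basic task in graph streaming. An algorithm reads the edges of a graph a few times, using too little memory to store them. It must then output a random walk of length $L$ from a given vertex. The difficulty is one of allocation: a vertex that the walk visits often needs many stored out-edges, and the algorithm does not know in advance which vertices these are.

The task arises in estimating PageRank, mixing times and conductance on large graphs [2]. Each pass over such a graph is expensive, so it matters how much memory an additional pass saves.

### A. Performance Measure of Multi-Pass Walk Simulation

We measure the memory needed with a given number $p$ of passes, in the regime $L\le n$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$.

One pass needs $\tilde\Theta(nL)$ bits [3], and two passes need $\tilde\Theta(n\sqrt L)$ bits [4]. Both match the general lower bound $\tilde\Omega(nL^{1/p})$ of Chen et al. [4]. In Section 1.3 of that paper, the authors call the complexity beyond two passes their most significant open question. Among the questions they pose there are the following.

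- Is there a three-pass algorithm with space $\tilde O(nL^{1/3})$, or at least $O(nL^{1/2-\varepsilon})$ for some constant $\varepsilon>0$?
- If only the last vertex is required, is there a better two-pass algorithm, or a nontrivial lower bound?

### B. Main Results

Our construction has a parallel in the restless bandit model of Gafni, Yemini and Cohen [1]. There, an exogenous global state decides which local Markov chain is active, and the player learns that state only after committing its sample. Their algorithm estimates how many samples each local chain needs. It also opens each exploration phase by waiting until a prescribed state appears.

Our hard inputs have a similar structure. A hidden global state selects one row of a large transition table. The walk returns to that row until it draws a prescribed target, so the row needs many samples. The algorithm discovers which row this is only after the table has gone by. The target then serves as the global state of the next table.

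1) *Three passes:* We prove that three passes require $\Omega(n\sqrt{L/\log n})$ bits. The answer to the first question is therefore negative.

2) *More passes:* For every fixed $p\ge3$, we raise the exponent of $L$ in the lower bound from $1/p$ to $1/(p-1)$.

3) *The last vertex:* We prove that two passes require $\Omega(n\sqrt{L/\log n})$ bits for the endpoint alone. This settles the second question.

| Task | Lower bound in [4] | This paper |
|---|---|---|
| Whole walk, 3 passes | $\tilde\Omega(nL^{1/3})$ | $\tilde\Omega(nL^{1/2})$, tight |
| Whole walk, fixed $p\ge4$ | $\tilde\Omega(nL^{1/p})$ | $\tilde\Omega(nL^{1/(p-1)})$ |
| Last vertex, 2 passes | left open | $\tilde\Omega(nL^{1/2})$, tight |

### C. Related Work

Das Sarma, Gollapudi and Panigrahy [2] simulate a walk with $\tilde O(n)$ space and $\tilde O(\sqrt L)$ passes. More recent work treats one pass over randomly ordered streams [5] and over graphs of large minimum out-degree [6].

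The closest work is [4], and we reuse two of its components. One is a sequence of random layers with a return to the start, analyzed in the tradition of pointer and set chasing [8], [9]. The other is a family of small traps whose edges the walk reveals, which [4] uses against algorithms that do not know the start vertex. The gadget with which our walk reads one bit is a variant of Jin's reduction [3].

Encoding a pointer as the solution of a set intersection problem appears in [10], [11], and hybrid arguments across passes appear in [12]. Lemma 2 uses the direct-sum method of [13]. Lemma 3 concerns a one-time pad in Maurer's bounded-storage model [14], and its proof follows the Fourier argument of [15], [16]. The scheme of [1] resembles our design, as described above. Its waiting blocks descend from the regenerative cycles of Tekin and Liu [7].

The new step is a composition of these pieces that defeats one more pass than [4] at essentially the same walk length.

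## II. System Model and Problem Formulation

The input is a simple directed graph on $n$ vertices, each of positive out-degree. Its edges arrive in an arbitrary order, which is the same in every pass. The start vertex $o$ and the length $L$ are known in advance. Each step of the walk follows a uniformly random out-edge.

An algorithm has $S$ bits of memory, free random bits and unlimited time. It produces its output after the last pass. (Earlier output could be buffered in $O(L\log n)$ extra bits.)

Let $S_p^{\rm path}(n,L)$ be the least $S$ with which $p$ passes suffice to sample the walk within total variation distance $1/3$ on every input. Define $S_p^{\rm end}(n,L)$ in the same way for the last vertex. Theorem 1.1 of [4] gives
$$S_2^{\rm path}(n,L)=\tilde O(n\sqrt L).\tag{1}$$

Logarithms are to base 2. For random variables $V$ and $z$, with $z$ in a specified finite set, write
$$\operatorname{dep}(z\mid V)=\mathrm{TV}\big(\mathrm{law}(V,z),\ \mathrm{law}(V)\otimes\mathrm{uniform}\big).$$
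We use the following standard facts.

- **(F1)** The quantity $\operatorname{dep}(z\mid V)$ does not increase when $V$ is replaced by a function of $V$ and independent randomness. If $\mathrm{law}(V,z)$ is within $\epsilon$ of some law $\lambda\otimes\mathrm{uniform}$, then $\operatorname{dep}(z\mid V)\le2\epsilon$.
- **(F2)** If $M_1,M_2,\dots$ are independent, then $\sum_i I(M_i;V)\le I(M_1,M_2,\dots;V)\le H(V)$.
- **(F3)** Pinsker's inequality gives $\mathrm{TV}^2\le \mathrm{KL}/2$.
- **(F4)** For $f:\{0,1\}^N\to\mathbb R$ and $\rho\in[0,1]$, hypercontractivity [17, Ch. 9] gives $\sum_{Q\subseteq[N]}\rho^{|Q|}\hat f(Q)^2\le\|f\|_{1+\rho}^2$. Norms and Fourier coefficients refer to the uniform measure.

## III. The Waiting under Exogenous Selection (WES) Construction

Fix $p\ge3$ and $L\le n$, and set
$$k=p-2,\qquad t=\lceil2\log n\rceil,\qquad d=\Big\lfloor\Big(\frac{L}{1000pt}\Big)^{1/(p-1)}\Big\rfloor,$$
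$$B=d\Big\lfloor\frac{n}{5ptd^2}\Big\rfloor,\qquad m=Btd,\qquad N=md.$$
We assume $d\ge1000p^4$. The definitions give
$$L\ge3000\,td^{k+1},\qquad B\ge200\,d^k,\qquad \frac n{10p}\le m\le\frac n{5p}.\tag{2}$$

The graph has disjoint layers $W_0,\dots,W_k$, with $|W_j|=m$ for $j<k$ and $|W_k|=B$. We identify $W_j$ with $[d]\times[q_j]$, where $q_j=|W_j|/d$. A *table* $M$ with $d$ columns defines an edge from each row $r$ to $(i,M(r,i))$, for every $i\in[d]$.

### A. Design principles of WES

Consider first $p=3$. The walk runs in cycles from $o$. A waiting block of about $d$ steps takes it to a hidden vertex $u\in W_0$. From $u$ it moves to one of $d$ neighbors, and then runs a test of about $td$ steps. For all neighbors but one, the test sends it back to $o$. The exceptional neighbor $z_1$ leads to a trap, whose edges the walk reveals in about $td^2$ steps. The total time is of order $td^2$.

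With much less than $nd$ bits, the algorithm is always late. After pass 1 it knows neither $u$ nor the test outcomes. Pass 2 supplies both, but only after the edges of $u$ have gone by. Pass 3 supplies $z_1$, but only after the traps have gone by.

The test outcomes must be well hidden, since $u$ could be recognized as the row whose neighbors nearly all return to $o$. We therefore mask each outcome by the parity of $t$ scattered bits.

For $p>3$, we insert random layers before the test. At most one cycle in $d$ reaches a trap, on average. The traps thus add only $O(td)$ to the mean cycle length, while costing the algorithm a full pass.

### B. Description of the selectors

Take a set of $m$ rows and a target $z=(c,y)\in[d]\times[q]$. A *selector with target $z$* is a random triple $(r,F,M)$ drawn as follows.

1. The active row $r$ is uniform.
2. Independently, $P_1,\dots,P_d$ are independent uniform two-element subsets of $[q]$. The return set is $F=\{(i,y'):y'\in P_i\}$.
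3. Given these, the entries of $M$ are independent. Outside row $r$ they are uniform on $[q]$. For $i\ne c$, $M(r,i)$ is uniform on $P_i$. Finally, $M(r,c)=y$.

Thus $z$ is an out-neighbor of $r$, and the other $d-1$ out-neighbors lie in $F$. A *blank selector* has no target, and its entry $M(r,i)$ is uniform on $P_i$ for every $i$. Averaging over the pairs gives
$$M\text{ is uniform and independent of }r\tag{3}$$
both for a blank selector and for a selector with a uniformly random target.

WES contains two selectors. Draw $z_1$ uniformly from $W_1$. Let $(u,F_1,X)$ be a selector with row set $W_0$ and target $z_1$. Its edges go from $W_0$ to $W_1$.

Next, using fresh randomness, draw a selector $(v,F',X')$ with target $u$. Its rows are $m$ new vertices, and its edges go to a new copy of $W_0$. Add the edge $o\to v$. The copy of $w\in W_0$ has a single out-edge, which goes to $o$ if $w\in F'$ and to $w$ otherwise.

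### C. Description of the layers and traps

For $1\le j<k$, an independent uniform table $A_j$ defines the edges from $W_j$ to $W_{j+1}$. Let $F_{j+1}$ be the set of out-neighbors of $F_j$. Then $|F_j|\le2d^j$ for all $j\le k$.

A *reader* for a binary matrix $M$ with $d$ columns has an entry vertex, one vertex per row, and $2d$ vertices $(c,\beta)\in[d]\times\{0,1\}$. It contains the edges $r\to(c,M(r,c))$. Its other edges depend on its use.

Each $b\in W_k$ has a *trap*, which is a reader for an independent uniform $td\times d$ binary matrix. The entry vertex points to every row, and every $(c,\beta)$ points to the entry vertex. The first row also has an *exit edge* to $o$. We denote the bits of trap $b$ by $A_k(b,i)$, for $i\in[td]\times[d]$.

### D. Description of the masked tests

Let $Y=(Y_g)_{g\in[Bt]}$ consist of independent uniform $d\times d$ binary matrices. An independent *key* $K$ arranges them uniformly at random into $B$ disjoint chains of length $t$, one for each $b\in W_k$. It also chooses an independent uniform position $(r_g,c_g)$ in each matrix. Define
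$$\mathrm{pad}_b=\bigoplus_{g\text{ in chain }b}Y_g(r_g,c_g),\qquad \mu_b=\mathrm{pad}_b\oplus\mathbf 1\{b\in F_k\}.$$

Each $Y_g$ has two readers, labeled $(g,0)$ and $(g,1)$. The vertex $b$ points to the entry of $(g,0)$, where $g$ is the first matrix of its chain. Reader $(g,a)$ has the following further edges.

- Its entry points to row $r_g$.
- Each $(c,\beta)$ with $c\ne c_g$ points back to its entry.
- If $g'$ follows $g$ in the chain, then $(c_g,\beta)$ points to the entry of $(g',a\oplus\beta)$.
- If $g$ ends chain $b$, then $(c_g,\beta)$ points to $o$ when $a\oplus\beta\oplus\mu_b=1$, and to the entry of trap $b$ otherwise.

The label $a$ carries the parity read so far. A walk from $b$ therefore leaves the chain at $o$ if $b\in F_k$, and at trap $b$ otherwise.

### E. Order of the stream

The stream has $k+4$ segments of fixed lengths:
$$A_k,\ A_{k-1},\ \dots,\ A_1,\ X,\ X',\ Y,\ Z.$$
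Each segment before $Z$ lists the table edges of the named object, and each of these objects has exactly $N$ entries. The last segment lists all remaining edges, which are determined by $Z=(v,F',K,\mu)$.

The layers $W_0,\dots,W_{k-1}$ and the second selector use $(k+2)m$ vertices. The tests use at most $7m$, the traps at most $2m$, and $W_k\cup\{o\}$ at most $m$. The total is at most $(p+10)m\le5pm\le n$. Every unused vertex gets an edge to $o$.

## IV. Space Analysis

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $p\ge3$, $L\le n$ and $x=(L/\log n)^{1/(p-1)}$. If $x\ge C_0p^4$, then*
$$S_p^{\rm path}(n,L)\ \ge\ \frac{c_0}{p^5}\,n\Big(\frac L{\log n}\Big)^{1/(p-1)}.$$

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ such that, for $C_1\log n\le L\le n$,*
$$S_2^{\rm end}(n,L)\ \ge\ c_1\,n\sqrt{L/\log n}.$$

Together with (1), these show that $S_3^{\rm path}(n,L)$ and $S_2^{\rm end}(n,L)$ are both $\tilde\Theta(n\sqrt L)$ in this range.

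The proof follows one random route through the graph, unknown to the algorithm.

**Definition 1.** Independently of everything else, draw $i_1,\dots,i_{k-1}$ uniformly from $[d]$ and $i_k=(r,c)$ uniformly from $[td]\times[d]$. Put
$$z_{j+1}=(i_j,A_j(z_j,i_j)),\qquad 1\le j\le k.$$
The *probe bit* is $A_k(z_k,i_k)$. The *probe edge* is the edge from row $r$ to $(c,A_k(z_k,i_k))$ in trap $z_k$.

*Proof of Theorems 1 and 2.* Lemma 1 shows that a true walk reveals the probe bit. Lemmas 2 and 3 limit what a short summary can reveal about a selector and about the pad. Lemmas 4 and 5 then show that the algorithm does not learn the probe bit.

**Lemma 1.** *With probability at least $0.97$ over the graph, the probe and the walk, an $L$-step walk from $o$ traverses the probe edge.*

**Lemma 2.** *Let $\varphi$ be a function of a table that takes at most $2^s$ values. Let $\nu_z$ be the law of $(r,F,\varphi(M))$ for a selector with target $z$, and let $\nu_0$ be its law for a blank selector. For uniform $z$,*
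$$\mathbb E_z\,\mathrm{TV}(\nu_z,\nu_0)\le\sqrt{2s/N}.$$

**Lemma 3.** *If $\psi$ takes at most $2^{N/16}$ values, then $\operatorname{dep}(\mathrm{pad}\mid\psi(Y),K)\le0.001$.*

These three lemmas are proved in Appendices A, B and C.

Now fix a deterministic $p$-pass algorithm whose memory is
$$S=\lfloor N/(1000p^4)\rfloor.$$
Then $S\ge m$, and $\eta:=\sqrt{S/N}\le1/(31p^2)$. For $1\le j\le k$, let $\Pi_j$ consist of $(u,F_1,\dots,F_k)$ and the memory states at all segment boundaries up to the end of segment $A_j$ in pass $j+2$.

**Lemma 4.** $\operatorname{dep}(z_1\mid\Pi_1)\le0.03$.

Write $R=(X',Y,Z)$, and call $A_1,\dots,A_k$, $(X,z_1)$ and $R$ the *blocks*. Let $O_j$ consist of all blocks except $A_j$, together with $i_1,\dots,i_{j-1}$.

**Lemma 5.** *For $1\le j\le k$,*
$$\operatorname{dep}(z_{j+1}\mid\Pi_j,O_j)\le\operatorname{dep}(z_j\mid\Pi_j)+\frac1{31p}.$$

Lemmas 4 and 5 are proved in Appendices D and E. Appendix F derives both theorems from the five lemmas. ∎

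## V. Conclusion

For sampling a directed random walk of length $L\le n$, a third pass saves at most polylogarithmic factors in memory. With two passes, the same is true of asking for the endpoint alone. The obstruction is a walk that waits repeatedly at a row selected by a hidden global state, so that the algorithm learns too late where its samples were needed. For $p\ge4$ we obtain the improved exponent $1/(p-1)$, but we do not prove that it is tight.

## Appendix A: Proof of Lemma 1

**Step 1: Two unlikely collisions.** A selector's return set is independent of its target. Hence $\mathbb P(u\in F')=2d/m\le0.005$ and $\mathbb P(z_1\in F_1)\le2d/B$.

Let $j<k$, and condition on $(z_j,F_j)$ with $z_j\notin F_j$. The set $F_{j+1}$ depends only on rows of $A_j$ other than $z_j$. So $z_{j+1}$ is uniform on $W_{j+1}$ and independent of $F_{j+1}$. By (2),
$$\mathbb P(z_k\in F_k)\le\sum_{j=1}^k\frac{2d^j}{B}\le\frac{3d^k}B\le0.015.$$
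From now on, fix a graph and a probe with $u\notin F'$ and $z_k\notin F_k$.

**Step 2: The length of a cycle.** A *cycle* starts at $o$ and ends when the walk returns to $o$ from a test or a trap. The cycles are independent and identically distributed.

Each three-step round from $o$ reaches $u$ with probability $1/d$ and otherwise returns to $o$. Reaching $u$ thus takes $3d$ steps on average. After $k+1$ more steps the walk enters a chain, where each of the $t$ readers takes $3d$ steps on average.

The walk can enter a trap only if it used the edge $u\to z_1$, because the other edges of $u$ lead to $F_1$ and then to $F_k$. It uses that edge with probability $1/d$. In a trap, each round has at most three steps and exits with probability $1/(td(d+1))$. The mean stay is therefore at most $4td^2$.

The mean length of a cycle is at most
$$3d+(k+1)+3td+4td\le9td.$$

**Step 3: Reaching the probe edge.** A cycle follows $u,z_1,\dots,z_k$ with probability $d^{-k}$, and it then enters trap $z_k$. In each round there, the probe edge is at least as likely as the exit edge. So a cycle traverses the probe edge with probability at least $d^{-k}/2$.

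By Wald's identity, the expected time to traverse it is at most $18td^{k+1}$. By Markov's inequality and (2), this time exceeds $L$ with probability at most $0.006$. The three failure probabilities sum to less than $0.03$. ∎

## Appendix B: Proof of Lemma 2

All information quantities refer to the blank selector. Write $\varphi=\varphi(M)$, and let $M_r$ be the content of the active row.

Given $(r,M_r)$, the set $F$ is independent of the other rows, and hence of $\varphi$. By (3) and (F2),
$$I(M_r;\varphi\mid r,F)\le I(M_r,F;\varphi\mid r)=I(M_r;\varphi\mid r)\le s/m.$$
Given $(r,F)$, the entries of $M_r$ are independent. A second use of (F2) gives
$$\frac1d\sum_{c=1}^d I\big(M(r,c);\varphi\mid r,F\big)\le\frac sN.\tag{4}$$

Fix $r$, $c$ and the pairs $(P_i)_{i\ne c}$. Let $\lambda_y$ be the law of $\varphi$ when $M(r,c)=y$ and all other entries are drawn as usual. This law does not depend on $P_c$.

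Write $P_c=\{y_1,y_2\}$, in random order. The conditional law of $\varphi$ for the blank selector is $\bar\lambda=(\lambda_{y_1}+\lambda_{y_2})/2$. Each $\lambda_{y_i}$ is at distance $\frac12\mathrm{TV}(\lambda_{y_1},\lambda_{y_2})$ from $\bar\lambda$. By (F3), the conditional information between $M(r,c)$ and $\varphi$ is at least $\frac12\mathrm{TV}(\lambda_{y_1},\lambda_{y_2})^2$. Averaging and using (4),
$$\mathbb E\,\mathrm{TV}(\lambda_{y_1},\lambda_{y_2})\le\sqrt{2s/N}.\tag{5}$$

The pair $(r,F)$ has the same law under $\nu_z$ and $\nu_0$. For uniform $z=(c,y)$, convexity therefore gives
$$\mathbb E_z\mathrm{TV}(\nu_z,\nu_0)=\mathbb E\,\mathrm{TV}(\lambda_y,\bar\lambda)\le\mathbb E\,\mathrm{TV}(\lambda_y,\lambda_{y_1}).$$
Here $y$ and $y_1$ are independent and uniform. When they are equal, the distance is zero. Conditioned on being distinct, they have the law of $(y_1,y_2)$. The claim follows from (5). ∎

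## Appendix C: Proof of Lemma 3

The values of $\psi$ whose preimages have density below $2^{-N/8}$ have total probability at most $2^{-N/16}$. Fix any other value. Let its preimage $E$ have density $\alpha\ge2^{-N/8}$, and put $f=\mathbf 1_E/\alpha$.

For $1\le w\le Bt$, set $\rho=8w/N$. This is at most $1$, because $N=Btd^2$. By (F4),
$$\sum_{|Q|=w}\hat f(Q)^2\le\rho^{-w}\alpha^{-2\rho/(1+\rho)}\le\rho^{-w}4^w=\Big(\frac N{2w}\Big)^w.\tag{6}$$

For a nonempty $J\subseteq W_k$, the parity $\bigoplus_{b\in J}\mathrm{pad}_b$ is the parity of $Y$ on a set $Q_J$ of $w=t|J|$ positions. Given $K$ and $Y\in E$, its bias is $\hat f(Q_J)$.

Over the choice of $K$, the set $Q_J$ is uniform among the sets of $w$ positions that lie in distinct matrices. There are $\binom{Bt}{w}d^{2w}\ge(N/w)^w$ such sets. Hence (6) gives $\mathbb E_K\hat f(Q_J)^2\le2^{-t|J|}$.

By Parseval's identity, the $\chi^2$-divergence of the conditional law of the pad from uniform is $\sum_{J\ne\emptyset}\hat f(Q_J)^2$. Since $2^t\ge n^2$ and $B\le n$, its mean is at most
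$$(1+2^{-t})^B-1\le2/n.$$
Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we obtain
$$\operatorname{dep}(\mathrm{pad}\mid\psi(Y),K)\le2^{-N/16}+n^{-1/2}.$$
This is below $0.001$, since $n,N\ge d^2>10^9$. ∎

## Appendix D: Proof of Lemma 4

Write $A=(A_1,\dots,A_k)$ and $G=(A,X,u,F_1,z_1)$. We follow three memory states:

- $\sigma_1$, the state after segment $X$ in pass 1;
- $\sigma_2$, the state at the end of pass 1;
- $\sigma_3$, the state after segment $X$ in pass 2.

**Step 1: Replacing the end of pass 1.** Let $\tilde R$ be a dummy version of $R$, independent of $G$. It is built from a blank selector, uniform $Y$ and $K$, and independent uniform mask bits $\mu$. Let $\tilde\sigma_2$ be the state reached from $\sigma_1$ by reading $\tilde R$. We claim that
$$\mathrm{TV}\big(\mathrm{law}(G,\sigma_2),\mathrm{law}(G,\tilde\sigma_2)\big)\le0.001+\sqrt2\,\eta.\tag{7}$$

First condition on $(G,v,F',X')$. This fixes $F_k$, and the state after segment $Y$ becomes an $S$-bit function of $Y$. The state $\sigma_2$ is a function of that state, of $K$ and of $\mu$. By Lemma 3, replacing $\mu$ with independent uniform bits changes the law of $(G,\sigma_2)$ by at most $0.001$.

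After this replacement, condition on $G$ alone. The state after segment $X'$ is $\varphi(X')$, for an $S$-bit function $\varphi$ determined by $(A,X)$. The state at the end of the pass is a function of $(v,F',\varphi(X'))$ and independent randomness. By (3), the target $u$ is uniform and independent of $(A,X)$, and hence of $\varphi$. By Lemma 2, making this selector blank changes the law by at most $\sqrt2\,\eta$. This proves (7).

**Step 2: Reading $X$ a second time.** Let $\tilde\sigma_3$ be the state reached from $\tilde\sigma_2$ by reading $A$ and $X$. For fixed $(A,\tilde R)$, the triple $(\sigma_1,\tilde\sigma_2,\tilde\sigma_3)$ is a function of $X$. It takes at most $2^{2S}$ values, because $\sigma_1$ determines $\tilde\sigma_2$.

The pair $(A,\tilde R)$ is independent of $(u,F_1,X,z_1)$. So Lemma 2 shows that the joint law of
$$(A,u,F_1,\sigma_1,\tilde\sigma_2,\tilde\sigma_3)\quad\text{and}\quad z_1$$
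is within $2\eta$ of a law of the form $\lambda\otimes\mathrm{uniform}$.

Put $V=(A,u,F_1,\sigma_1,\sigma_2,\sigma_3)$. The pair $(V,z_1)$ arises from $(G,\sigma_2)$ by the same map that produces the displayed pair from $(G,\tilde\sigma_2)$. By (7), (F1) and $\eta\le1/279$,
$$\operatorname{dep}(z_1\mid V)\le2\big(0.001+\sqrt2\,\eta+2\eta\big)\le0.03.$$

**Step 3: Revealing the remaining input.** We return to the true input. Given $(A,u,F_1)$, the blocks $R$ and $(X,z_1)$ are independent.

Prescribing $(\sigma_1,\sigma_2,\sigma_3)$ imposes one condition on $R$, namely that it takes $\sigma_1$ to $\sigma_2$. The other conditions concern $X$ alone. Hence $R$ and $z_1$ are independent given $V$, and (F1) gives $\operatorname{dep}(z_1\mid V,R)\le0.03$.

Up to the end of $A_1$ in pass 3, segment $X$ is read only twice, and $V$ contains both resulting states. Thus $(V,R)$ determines every memory state in $\Pi_1$. It also determines $u,F_1,\dots,F_k$. A last use of (F1) completes the proof. ∎

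## Appendix E: Proof of Lemma 5

**Step 1: The blocks are independent given $\Pi_j$.** Before conditioning, $A_1,\dots,A_k$ and $(u,F_1,X,z_1)$ are independent. Prescribing $(u,F_1,\dots,F_k)$ imposes a separate condition on each of them, since $F_{l+1}$ is a function of $F_l$ and $A_l$. The law of $R$ given all these variables depends only on $(u,F_k)$. So the blocks are independent given $(u,F_1,\dots,F_k)$.

Prescribing the states at both ends of a segment restricts only the block containing that segment. Independence therefore persists given $\Pi_j$. In particular, $A_j$, $O_j$ and $i_j$ are independent given $\Pi_j$.

**Step 2: A typical entry remains uniform.** The variable $\Pi_j$ contains at most $p(p+2)$ memory states. Its other components can be written in $pm\le pS$ bits. Hence $H(\Pi_j)\le2p^2S$.

Let $\tau(\pi,z,i)\in[0,1]$ be the distance from uniform of the law of $A_j(z,i)$ given $\Pi_j=\pi$. The $N$ entries of $A_j$ are independent and uniform before conditioning. By (F2), (F3) and Jensen's inequality,
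$$\frac1N\sum_{z,i}\mathbb E\,\tau(\Pi_j,z,i)\le\sqrt{\frac{H(\Pi_j)}{2N}}\le p\eta\le\frac1{31p}.\tag{8}$$

**Step 3: The probed entry is typical.** The vertex $z_j$ is a function of $O_j$. By Step 1,
$$\operatorname{dep}(z_{j+1}\mid\Pi_j,O_j)=\mathbb E\,\tau(\Pi_j,z_j,i_j).$$
Replacing $z_j$ with an independent uniform element of $W_j$ changes this expectation by at most $\operatorname{dep}(z_j\mid\Pi_j)$. The replacement turns it into the left side of (8). ∎

## Appendix F: Combining the Lemmas

**Theorem 1.** We have $t\le3\log n$, and $(3000p)^{1/(p-1)}<95$ for $p\ge3$. With $C_0=2\cdot10^5$, it follows that $d\ge x/190\ge1000p^4$. So the construction applies.

Suppose that a $p$-pass algorithm with $S$ bits samples the walk within distance $1/3$. Given its output, $z_k$ and $i_k=(r,c)$, guess the probe bit as follows. If the output contains a step $r\to(c,\beta)$ in trap $z_k$, guess the first such $\beta$. Otherwise guess $0$.

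By Lemma 1, this guess is correct with probability at least $0.97-1/3>0.63$. By averaging, we can fix the algorithm's random bits so that this remains true.

For $j<k$, segment $A_j$ is not read between the end of $A_j$ in pass $j+2$ and the end of $A_{j+1}$ in pass $j+3$. So $\Pi_{j+1}$ is a function of $(\Pi_j,O_j)$. Lemmas 4 and 5, with (F1), now give
$$\operatorname{dep}(z_{k+1}\mid\Pi_k,O_k)\le0.03+\frac k{31p}<0.07.$$

Pass $k+2$ is the last pass, so the output and $z_k$ are both functions of $(\Pi_k,O_k)$. The variable $z_{k+1}$ consists of $i_k$ and the probe bit. The guess is therefore correct with probability at most $1/2+0.07$, a contradiction.

Consequently, by (2),
$$S_p^{\rm path}(n,L)>S\ge\frac{md}{2000p^4}\ge\frac{c_0\,nx}{p^5}$$
for an absolute constant $c_0>0$.

**Theorem 2.** Take $p=3$, so that $k=1$, and let $C_1=(81C_0)^2$. Delete the exit edges of the traps.

The only trap that the walk can enter is trap $z_1$, and the deletion does not affect the walk before it enters. By Lemma 1, the last vertex lies in trap $z_1$ with probability at least $0.97$.

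A two-pass endpoint sampler with $S$ bits would therefore identify $z_1$ with probability greater than $0.63$. Fix its random bits so that this remains true, and append an idle third pass. Lemma 4 still applies, since the deleted edges do not depend on the random input. The output is a function of $\Pi_1$, so it identifies $z_1$ with probability at most $1/B+0.03$. This is a contradiction, and hence
$$S_2^{\rm end}(n,L)>S=\Omega\big(n\sqrt{L/\log n}\big).\qquad∎$$

## References

[1] T. Gafni, M. Yemini, and K. Cohen, "Learning in restless bandits under exogenous global Markov process," arXiv:2112.09484, 2021.

[2] A. Das Sarma, S. Gollapudi, and R. Panigrahy, "Estimating PageRank on graph streams," *J. ACM*, 2011.

[3] C. Jin, "Simulating random walks on graphs in the streaming model," *ITCS*, 2019.

[4] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, and H. Yu, "Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs," *ICALP*, 2021; arXiv:2102.11251.

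[5] J. Kallaugher, M. Kapralov, and E. Price, "Simulating random walks in random streams," *SODA*, 2022.

[6] K. Efremenko, G. Kol, R. R. Saxena, and Z. Zhang, "Universally optimal streaming algorithm for random walks in dense graphs," *ITCS*, 2026.

[7] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, 2012.

[8] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[9] V. Guruswami and K. Onak, "Superlinear lower bounds for multipass graph processing," *Algorithmica*, 2016.

[10] S. Assadi, Y. Chen, and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," *STOC*, 2019.

[11] S. Assadi and R. Raz, "Near-quadratic lower bounds for two-pass graph streaming algorithms," *FOCS*, 2020.

[12] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, and H. Yu, "Almost optimal super-constant-pass streaming lower bounds for reachability," *STOC*, 2021.

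[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[14] U. Maurer, "Conditionally-perfect secrecy and a provably-secure randomized cipher," *J. Cryptology*, 1992.

[15] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separation for one-way quantum communication complexity, with applications to cryptography," *SIAM J. Comput.*, 2008.

[16] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," *SODA*, 2011.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
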